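# Catching Is Harder Than Keeping: Speed Limits for Bandits with a Moving Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Low rank helps a bandit learner only while it knows the reward subspace. We ask how fast that subspace may move. In our model a Gaussian reward vector is redrawn in each block of rounds from a rank-$r$ subspace of $\mathbb R^d$, which turns by at most $v$ per block. The learner plays in the unit ball for $T$ rounds and sees one noisy scalar per round. It knows the block boundaries and the signal-to-noise ratio $s\in[1,d]$ of a block. We assume $r+\log(dT)\le c\sqrt d$ and state rates up to powers of $r$ and $\log(dT)$. **(i) Two speed limits.** A learner that starts near the subspace can keep it up to speed $s/d^2$. If the motion may react to past play, an uninformed learner can catch it only up to speed $\min\{s/d^2,\,s^2/d^{5/2}\}$. Both limits are tight. The gap disappears when the motion is fixed in advance. **(ii) A jump in dynamic regret.** Between the limits, one reactive motion holds every uninformed learner to an $\widetilde O(d^{-1/2})$ fraction of the optimal reward. For large $s$, long horizons and per-round signal-to-noise ratio at most one, a learner with a good start earns almost all of it. **(iii) Variation budgets.** For rank-one quadratic rewards with a known variation budget $V$, the minimax dynamic regret is $\min\{T,\,d\sqrt T+d^{\gamma}V^{1/3}T^{2/3}\}$, with $\gamma=2/3$ for oblivious drift and $\gamma=5/6$ for reactive drift.

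## 1 Introduction

A recommender may describe its items by thousands of features while its users differ along only a few directions. Once those directions are known, each new user poses a small learning problem. But the directions change over time, and they may change in response to what the system has shown.

Khosravi and Huo (2026) asked when a moving subspace can be recovered from scalar rewards
$$y_t=x_t^\top\theta_t+\varepsilon_t,\qquad \theta_t=Bw_t,$$
where $B\in\mathbb R^{d\times r}$ is an orthonormal basis and $w_t$ is a hidden state. In their model $B$ is constant between change points. They show that the probes must cover every direction, and that isotropic probes of norm $\sqrt d$ suffice.

If the subspace never stops moving, coverage no longer decides the question, because information expires while it is being collected. The boundary is then a speed. We determine that speed and find that it depends on whether the learner already holds the subspace. At constant signal strength it is $d^{-2}$ for keeping the subspace and $d^{-5/2}$ for catching one that reacts.

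**Related work.** *Earlier subspace models have stationary stretches.* The representation is fixed in Duong et al. (2024) and piecewise constant in Qin et al. (2022) and Khosravi and Huo (2026).

*A fixed direction can be found by adaptive probing.* Bandit phase retrieval has regret $\widetilde O(d\sqrt T)$ (Lattimore and Hao, 2021; Huang et al., 2021). Saad-Falcon et al. (2025) obtain the corresponding $d^2$ sample complexity for compressed PCA. Our learner is a version of the noisy power method of Hardt and Price (2014), which Huang et al. applied to bandits.

*Drift bounds usually come from restarts.* Concatenating independent hard instances gives the variation-budget lower bound of Besbes et al. (2014) and the $d^{2/3}V^{1/3}T^{2/3}$ lower bound for linear bandits (Cheung et al., 2019). Blanchard et al. (2026) use an adaptive adversary for noiseless bandit PCA, but they study static regret and impose no speed constraint.

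*Our lower bound combines two known tools.* One is a truncated $\chi^2$ comparison with pure noise, as in Simchowitz et al. (2018) and Rajaraman et al. (2024). The other is concentration of measure as a resource for an attacker, as in Mahloujifar et al. (2019). To our knowledge, their use to erase a learner's posterior repeatedly, and the resulting exponents $5/2$ and $5/6$, are new.

**Contributions.**

- **How fast may the subspace move? (§2, Theorem 2.1).** We give matching upper and lower bounds on both speed limits, for every $s\in[1,d]$.
- **Which learner reaches the limits? (§3, Algorithm 1).** A power iteration reaches them using feasible actions only.
- **What happens to the reward? (§4, Theorem 4.1).** For large $s$ and long horizons, the attainable fraction of the optimal reward falls from almost one to almost zero at the catching limit.
- **Does this change a standard minimax rate? (§4, Theorem 4.2).** In bandit phase retrieval with a variation budget, reactive drift multiplies the drift term by $d^{1/6}$.

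Table 1: **Critical speeds**, tight up to powers of $r$ and $\log(dT)$.

| Start | Motion | $1\le s\le d$ | $s=1$ | $s=d$ |
|---|---|---|---|---|
| warm | oblivious or reactive | $s/d^2$ | $d^{-2}$ | $d^{-1}$ |
| cold | oblivious | $s/d^2$ | $d^{-2}$ | $d^{-1}$ |
| cold | reactive | $\min\{s/d^2,\ s^2/d^{5/2}\}$ | $d^{-5/2}$ | $d^{-1}$ |

## 2 Setting and the Identification Boundary

**Moving low-rank model.** There are $N$ blocks of $\tau\ge1$ rounds, and $T=N\tau$. Block $n$ has a rank-$r$ orthogonal projector $P_n=B_nB_n^\top$ and a reward vector $\theta_n=B_nw_n$, where $w_n\sim\mathcal N(0,\lambda I_r)$ is fresh. In round $t$ of the block the learner plays $x_t$ with $|x_t|\le1$ and sees $y_t=x_t^\top\theta_n+\varepsilon_t$, with independent standard Gaussian noise. It may adapt within a block. The signal-to-noise ratio of a block is
$$s:=\lambda\tau .$$
The motion has *speed* $v$ if $\|P_{n+1}-P_n\|\le v$ always. Matrix norms are operator norms.

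**Oblivious and reactive motion.** An *oblivious* motion is drawn before play begins. A *reactive* motion chooses $P_n$ from everything that happened before block $n$. It does not see the randomness that the learner will use in block $n$ or later.

**Known and unknown quantities.** The learner knows $d,r,\lambda,\tau,N$ and $v$. A *cold* learner knows nothing about $P_1$. A *warm* learner is given a rank-$r$ projector within $1/8$ of $P_1$. Before block $n$ the learner holds an estimate $\widehat P_n$, which is a rank-$r$ projector.

The letters $C$ and $c$ denote large and small absolute constants. Put
$$L:=r+\log(dT),\qquad \Lambda:=CL^{C}.$$
**We assume $L\le c\sqrt d$ throughout.** The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $L$.

**Quadratic measurements.** Suppose the learner repeats one action $x$ for a whole block and forms $\psi=\tau^{-1}(\sum_t y_t)^2-1$. Given the past and $x$, the statistic satisfies, with $M_n=P_n$,
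$$\mathbb E\psi=s\,x^\top M_nx,\qquad (\mathbb E|\psi|^p)^{1/p}\le Cp\,(1+s\,x^\top M_nx)\quad(p\ge2).\tag{1}$$
Squaring rewards in this way is also the basis of the estimator of Khosravi and Huo. We add a reference vector $a$ to the probe. If $g$ is uniform on the unit sphere and $x=(\beta a+g)/2$, the terms of $x^\top M_nx$ that are even in $g$ drop out of $\mathbb E[\psi g]$, and
$$\mathbb E[\psi g]=\frac{s\beta}{2d}\,M_na.\tag{2}$$

**The identification boundary.** Define
$$v_{\rm keep}:=\frac{s}{d^2},\qquad v_{\rm catch}:=\min\Big\{\frac s{d^2},\ \frac{s^2}{d^{5/2}}\Big\}.$$

**Theorem 2.1 (Two speed limits).** *Let $1\le s\le d$.*

1. ***Sufficiency.*** *Suppose one of the following holds:*
   - *the start is cold, the motion is reactive and $v\le v_{\rm catch}/\Lambda$;*
   - *the start is cold, the motion is oblivious and $v\le v_{\rm keep}/\Lambda$;*
   - *the start is warm, the motion is reactive and $v\le v_{\rm keep}/\Lambda$.*

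   *Then with probability at least $1-1/(dT)$, Algorithm 1 has $\|\widehat P_n-P_n\|\le1/4$ for all $\Lambda d^2/s\le n\le N$.*
2. ***Necessity of the catching limit.*** *Let $s\le\sqrt d$ and $v\ge CL^{3/2}v_{\rm catch}$. There is a reactive motion of speed $v$, observing only past actions and rewards, that defeats every cold learner. With probability at least $1-1/(dT)$, in every block $n$ all actions satisfy $|P_nx_t|^2\le CL/d$, and $\|\widehat P_n-P_n\|\ge0.9$.*
3. ***Necessity of the keeping limit.*** *Let $v\ge Cv_{\rm keep}$ and $N\ge d^2/s$. There is an oblivious motion of speed $v$ such that every learner, even one told $P_1$, has $\|\widehat P_N-P_N\|>1/4$ with probability at least $1/3$.*

For $s\ge\sqrt d$ the limits coincide, so parts 2 and 3 together cover all of Table 1. The proofs are in Appendices A.3 and A.4.

In part 2 the learner aligns with the subspace no better than random guessing would. Waiting helps little. If $v$ exceeds $v_{\rm catch}$ by a power of $d$ and $r$ is fixed, the conclusion holds for horizons exponential in a power of $d$.

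The exponent has a short informal explanation. A cold learner needs about $d^2/s^2$ blocks to obtain its first few bits about the subspace. By concentration of measure, a rotation of size $d^{-1/2}$ can erase a few bits. The ratio of this distance to this time is $s^2/d^{5/2}$.

The theorem also measures what a sensing channel buys. Take $\tau=1$ and unit latent variance. Allowing probes of norm $R$ amounts to setting $s=R^2$. Probes of norm $\sqrt d$ raise both limits to $1/d$, and the gap between them closes at $R=d^{1/4}$.

## 3 Algorithm

**Design challenges.** *The first signal is fragile.* A random vector has overlap about $d^{-1/2}$ with the subspace, and a rotation of that size can remove it. Early stages must therefore be short. *A good reference adds noise.* By (1), the variance of $\psi$ grows with the overlap, so the weight $\beta$ must shrink as the overlap grows. *Probes earn nothing.* After the catch they should occupy only a small fraction $q$ of the blocks.

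Set $\eta=c/L^2$ and $k=\lceil CL\rceil$. Let $\alpha_j=2^j\alpha_0$ with $\alpha_0=C\sqrt{L/d}$, and let $J$ be the largest index with $\alpha_J\le1/4$. Put
$$\beta_j=\min\Big\{1,\frac1{\alpha_j\sqrt s}\Big\},\qquad m(\beta,\delta)=\Big\lceil\Big(\frac{CL^3d}{s\beta\delta}\Big)^2\Big\rceil .$$

**Algorithm 1 (Catch and Keep).** *Input:* accuracy $\varphi\le1/4$ and probe fraction $q\le1$.

**Probe$(a,\beta,\delta)$.** For $m=m(\beta,\delta)$ blocks, draw a fresh uniform unit vector $g$, play $(\beta a+g)/2$ and record $\psi$. Return $\frac{2d}{s\beta m}\sum\psi g$.

**Catch** (skipped by a warm learner, which starts from a basis $U$ of its given projector).

1. Draw independent uniform unit vectors $a^1,\dots,a^k$.
2. In stage $j=0,\dots,J-1$, replace each $a^i$ in turn by $2\,\mathrm{Probe}(a^i,\beta_j,\eta)$, projected onto the unit ball.
3. Let $U$ hold the top $r$ left singular vectors of $[a^1\cdots a^k]$.

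**Keep.** Put $\delta=\varphi/(6\sqrt r)$ and $\ell=\lceil r\,m(s^{-1/2},\delta)/q\rceil$. Repeat the following cycle of $\ell$ blocks, with $\widehat P=UU^\top$.

1. *Refresh.* Call $\mathrm{Probe}(u,s^{-1/2},\delta)$ for each column $u$ of $U$. Replace $U$ by an orthonormal basis of the outputs.
2. *Exploit.* In each remaining block, play every column of $U$ for $\lceil\sqrt{\tau/(r\lambda)}\rceil$ rounds and collect the mean rewards in $z\in\mathbb R^r$. Then play $Uz/|z|$ until the block ends.

Theorem 2.1 uses $\varphi=1/4$ and $q=1$. A probe block needs $O(d+\tau)$ arithmetic operations, and the memory is $O(dL)$ numbers.

## 4 Regret guarantees

**Assumptions.** Keep the model of §2, with $\lambda\le1$ and $1\le s\le d$. Probes are ordinary actions, so their only cost is lost reward. Define
$$\mathrm{OPT}=T\,\mathbb E|w_1|,\qquad \mathrm{DynReg}_T=\mathrm{OPT}-\mathbb E\sum_{n}\sum_{t\in\text{block }n}x_t^\top\theta_n .$$

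**Theorem 4.1 (Dynamic regret).** *In each case of Theorem 2.1(1), Algorithm 1 with the tuning of Appendix A.5 satisfies*
$$\frac{\mathrm{DynReg}_T}{\mathrm{OPT}}\le\widetilde O\Big(\frac1{\sqrt s}+\frac d{\sqrt{sN}}+\Big(\frac v{v_{\rm keep}}\Big)^{2/5}\Big).\tag{3}$$
*Under the conditions and the motion of Theorem 2.1(2), every cold learner has $\mathrm{DynReg}_T/\mathrm{OPT}\ge1-C\sqrt{L/d}$.*

**Reading the bound.** The three terms of (3) pay for learning each latent state, finding the subspace and following it. As an example, take $r=\lambda=1$, $\tau=d^{1/4}$, $N=d^3$ and $v=d^{-15/8}$. A warm learner loses a vanishing fraction of OPT against every motion of this speed. A cold learner can be made to lose almost all of it. So one piece of initial information changes the reward rate for the whole horizon.

**Variation budgets.** The same effect appears without a latent state. In bandit phase retrieval with drift, the learner plays $|x_t|\le1$ and sees
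$$y_t=x_t^\top\Theta_tx_t+\varepsilon_t,\qquad\Theta_t=\vartheta_t\vartheta_t^\top,\qquad|\vartheta_t|\le1,$$
with independent standard Gaussian noise. The environment must satisfy $\sum_t\|\Theta_{t+1}-\Theta_t\|\le V$ on every path. This is the budget of Besbes et al. (2014), because the operator norm is the largest change in any action's mean reward. The budget may be spent unevenly, and $|\vartheta_t|$ is unknown. Dynamic regret is $\mathbb E\sum_t(\|\Theta_t\|-x_t^\top\Theta_tx_t)$.

**Theorem 4.2 (Minimax regret under a variation budget).** *Let $L=1+\log(dT)\le c\sqrt d$, and let the learner know $T$ and $V$. The minimax dynamic regret is*
$$\widetilde\Theta\big(\min\{T,\ d\sqrt T+d^{2/3}V^{1/3}T^{2/3}\}\big)\quad\text{over oblivious environments,}$$
$$\widetilde\Theta\big(\min\{T,\ d\sqrt T+d^{5/6}V^{1/3}T^{2/3}\}\big)\quad\text{over reactive environments.}$$

An oblivious adversary makes the learner start again by drawing a new direction. A reactive adversary achieves the same with a move that is smaller by a factor of about $\sqrt d$.

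## 5 Conclusion

Recovery of a continuously moving subspace from scalar rewards is governed by two speeds. When $s$ is well below $\sqrt d$ they are far apart. Between them, a reactive subspace can be kept but cannot be caught in polynomially many rounds. The same mechanism changes the dimension exponent of the minimax regret under a variation budget.

**Limitations and future work.** We have not optimized the dependence on $r$. The upper bounds use the unit ball as the action set, and Theorems 2.1 and 4.1 use isotropic Gaussian latent states with known block boundaries. We do not prove that the individual terms of (3) are tight. The exact time needed to catch the subspace between the two limits remains open.

## A Proofs

Section A.1 lists the cited facts. Sections A.2 and A.3 analyze the learner, and A.4 constructs the two hard motions. Sections A.5 and A.6 derive the regret theorems.

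### A.1 Preliminaries and notation

Write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and let $\sigma_r$ denote the $r$-th singular value. Let $\nu$ be the uniform law on rank-$r$ projectors. For projectors of equal rank, $\|P-Q\|=\|(I-P)Q\|$ is the sine of the largest principal angle.

**(F1)** If $g$ is a uniform unit vector and $\Pi$ is a fixed projector of rank at most $2r$, then $\|\Pi g\|_p\le C\sqrt{(r+p)/d}$ for $p\ge2$. The same bound holds for $Qx$ when $Q\sim\nu$ and $|x|\le1$ is fixed.

**(F2)** Let $A_0$ have $k=\lceil CL\rceil$ independent uniform unit columns, and let $P$ be a fixed rank-$r$ projector. Then $\sigma_r(PA_0)\ge c\sqrt{k/d}$ with probability at least $1-(dT)^{-5}$. Both (F1) and (F2) follow from standard Gaussian norm and singular value bounds (Vershynin, 2018).

**(F3)** Martingale differences $X_1,\dots,X_m$ in a Euclidean space satisfy $\|\sum X_i\|_p\le p\sqrt m\max_i\|X_i\|_p$ for $p\ge2$. This is the square-function inequality of Burkholder (1988) followed by Minkowski's inequality.

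**(F4)** If two sets of rank-$r$ projectors are at distance at least $\rho$, one of them has $\nu$-measure at most $e^{-d\rho^2/768}$.

Indeed, a function on $SO(d)$ that is $K$-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $e^{-(d-2)t^2/(24K^2)}$ (Meckes, 2019, Theorem 5.17). Apply this with $K=2$ and $t=\rho/2$ to the distance from $OP_0O^\top$ to the first set, and to its negative.

**(F5)** For laws $\mu,\nu$ on a compact metric space, the least probability of $\{\mathrm{dist}>\rho\}$ over all couplings is $\sup_F\{\mu(F)-\nu(F^\rho)\}$. Here $F$ ranges over closed sets and $F^\rho$ is the closed $\rho$-neighborhood (Strassen, 1965). For a continuous cost, an optimal coupling can be chosen measurably in the marginals (Villani, 2009, Corollary 5.22).

Call an event *likely* if it fails with probability at most $(dT)^{-5}$. Each upper bound uses fewer than $(dT)^4$ likely events, so they hold together with probability at least $1-1/(dT)$.

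### A.2 Concentration of the probe estimate

Lemmas A.1 and A.2 apply to any sequence of *steps* that satisfies (1) with $0<s\le d$. The matrix $M_n$ must be positive semidefinite, have rank at most $r$, and be chosen before the learner's randomness at step $n$. A step is a block in §2 and a round in Theorem 4.2.

**Lemma A.1 (Probe error).** *Consider a call $\mathrm{Probe}(a,\beta,\delta)$ and a projector $\Pi$ of rank at most $r$ that is determined before its first draw. Write the output as $\bar Ma+\xi$, where $\bar M$ averages $M_n$ over the call. The following implication is likely. If $\|M_n\|\le2$ and $s\beta^2a^\top M_na\le8$ at every step of the call, then*
$$|\xi|\le\delta,\qquad|\Pi\xi|\le\delta\sqrt{L/d}.$$

*Proof.* Let $I_n$ indicate that the two conditions hold at step $n$. It is predictable. By (2), the vectors
$$X_n=I_n\big(\psi_ng_n-\tfrac{s\beta}{2d}M_na\big)$$
are martingale differences. When every $I_n$ equals one, $\xi=\frac{2d}{s\beta m}\sum X_n$.

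Take $p=\lceil CL\rceil$. On $I_n=1$ we have $s\,x^\top M_nx\le4+d\,|\Pi_ng_n|^2$, where $\Pi_n$ projects onto the range of $M_n$. So (1) and (F1) give $\|I_n\psi_n\|_{2p}\le CL^2$. Hence $\|X_n\|_p\le CL^2$, and Hölder's inequality gives $\|\Pi X_n\|_p\le CL^2\sqrt{L/d}$.

By (F3) and Markov's inequality, except with probability $2e^{-p}$,
$$\Big|\sum X_n\Big|\le CL^3\sqrt m,\qquad\Big|\Pi\sum X_n\Big|\le CL^3\sqrt m\sqrt{L/d}.$$
The choice of $m(\beta,\delta)$ gives the claim. ∎

### A.3 Catching and keeping

Since $s\le d$, stage $j$ and the whole of Catch have respective lengths
$$\widetilde O\big(d^2/s^2+d^2\alpha_j^2/s\big),\qquad N_0=\widetilde O\big(d^2/s^2+d^2/s\big).\tag{4}$$

**Lemma A.2 (Catching).** *Let $P$ be a rank-$r$ projector determined before the first draw of Catch. On an intersection of likely events, the output satisfies $\|UU^\top-P\|\le1/16$ whenever both of the following hold along the run.*

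*(a) At every step, $\|M_n-P\|\le\eta$.*

*(b) Either the sequence $(M_n)$ is fixed in advance, or for every $j$ we have $\|M_n-M_{n'}\|\le\eta\alpha_j$ for all steps $n,n'$ in the union of stages $j$ and $j+1$.*

*Proof.* Fix a column and let $a_j$ be its value after $j$ stages. Put $a_j^\circ=2^jPa_0$. By (F1), it is likely that $|a_j^\circ|\le\alpha_j$. Let $e_j=(2+4j)\eta$, which is at most one because $J\le2L$. We show by induction that
$$|M_na_j-a_j^\circ|\le e_j\alpha_j\quad\text{at every step $n$ of stage $j$.}\tag{5}$$

*Base case.* The matrix $M_n-P$ has rank at most $2r$ and norm at most $\eta$. If it is determined before $a_0$ is drawn, then (F1) gives $|(M_n-P)a_0|\le\eta\alpha_0$ on a likely event. This covers every step when the sequence is fixed in advance. Otherwise it covers the first step, and (b) adds at most $\eta\alpha_0$ at the other steps of stage 0.

*Induction step.* By (a), the nonzero eigenvalues of $M_n$ lie in $[1-\eta,1+\eta]$. So (5) gives
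$$a_j^\top M_na_j\le2|M_na_j|^2\le8\alpha_j^2,$$
and Lemma A.1 applies. The vector $2(\bar Ma_j+\xi_j)$ has norm at most $2\alpha_{j+1}+2\eta\le1$. It is therefore not changed by the projection, and
$$a_{j+1}=2(\bar Ma_j+\xi_j),\qquad|a_{j+1}-a_{j+1}^\circ|\le e_j\alpha_{j+1}+2\eta.\tag{6}$$

Let $n$ be a step of stage $j+1$. We claim that $|M_n\xi_j|\le2\eta\alpha_j$. For a fixed sequence, apply Lemma A.1 with $\Pi$ the projector onto the range of $M_n$. Otherwise use the range of $M_{n_0}$, where $n_0$ is the first step of the call. Then (b) gives
$$|M_n\xi_j|\le|M_{n_0}\xi_j|+\|M_n-M_{n_0}\|\,|\xi_j|\le(1+\eta)\eta\alpha_0+\eta^2\alpha_j\le2\eta\alpha_j .$$
Now
$$M_na_{j+1}-a_{j+1}^\circ=2M_n(\bar Ma_j-a_j^\circ)+2(M_n-P)a_j^\circ+2M_n\xi_j .$$
Its norm is at most $\alpha_{j+1}\big((1+\eta)e_j+3\eta\big)\le e_{j+1}\alpha_{j+1}$. This proves (5).

*Output.* Let $A$ collect the final columns, and put $A^\circ=2^JPA_0$. By (6), $\|A-A^\circ\|\le CL\eta\sqrt k$. Since $\alpha_J>1/8$, (F2) gives $\sigma_r(A^\circ)\ge c\sqrt{k/L}$. Also
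$$\|(I-UU^\top)A^\circ\|\le\sigma_{r+1}(A)+\|A-A^\circ\|\le2\|A-A^\circ\|.$$
Dividing by $\sigma_r(A^\circ)$ yields $\|UU^\top-P\|\le CL^{3/2}\eta\le1/16$. ∎

**Lemma A.3 (Keeping).** *In the model of §2, let $1\le s\le d$ and $v\le q\varphi^3v_{\rm keep}/\Lambda$. Suppose Keep starts with error at most $1/8$. On an intersection of likely events, its error is at most $1/4$ during the first refresh and at most $\varphi$ afterwards, for any reactive motion.*

*Proof.* We have $\ell=\widetilde O(d^2/(sq\varphi^2))$, so $v\ell\le\delta$. In particular, the error during the first refresh is at most $1/8+\delta\le1/4$.

Let $P$ be the projector at the start of a cycle, and suppose $\|UU^\top-P\|\le1/4$. By Lemma A.1, the outputs form a matrix $Y=PU+\Delta$, where each column of $\Delta$ has norm at most $2\delta$. Thus $\|\Delta\|\le\varphi/3$ and $\sigma_r(Y)\ge3/4-1/12=2/3$. The new projector is therefore within
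$$\|(I-P)Y\|/\sigma_r(Y)\le\varphi/2$$
of $P$. It is replaced within $2\ell$ blocks of the start of the cycle. In that time the subspace moves by at most $2\delta\le\varphi/3$. The error stays below $\varphi$, and the argument repeats in the next cycle. ∎

**Proof of Theorem 2.1(1).** For a cold start, take $P=P_1$ in Lemma A.2. By (4), the bound $v\le v_{\rm keep}/\Lambda$ gives $vN_0\le\eta$, which implies (a). For oblivious motion, (b) holds after conditioning on the path. For reactive motion, the distance covered in stages $j$ and $j+1$ is at most
$$\frac{v_{\rm catch}}\Lambda\,\widetilde O\Big(\frac{d^2}{s^2}+\frac{d^2\alpha_j^2}s\Big)\le\frac1\Lambda\widetilde O\big(d^{-1/2}+\alpha_j^2\big)\le\eta\alpha_j .$$
So Keep starts with error at most $1/16+\eta\le1/8$. Lemma A.3 with $q=1$ and $\varphi=1/4$ now gives all three cases. ∎

### A.4 Necessity of the speed limits

The first construction works for every $0<s\le\sqrt d$. It covers the model of §2, and also phase retrieval with $\Theta_t=sP_t$, $s\le1$ and blocks of one round. Set
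$$u=3L,\qquad\rho=\sqrt{8\cdot768\,u/d},\qquad\alpha=2\rho+C\sqrt{u/d},$$
$$\kappa=s\alpha^2,\qquad W=\lfloor u/(4\kappa^2)\rfloor .$$
The assumption $L\le c\sqrt d$ gives $\alpha\le0.1$ and $\kappa\le1/4$. It follows that $W\ge1$ and $W\ge cd^2/(s^2L)$.

A *window* consists of $W$ blocks, and the last one may be cut short. Our motions will not depend on the learner's strategy. We may therefore fix its random seed and treat it as deterministic.

**Lemma A.4 (One window reveals little).** *Condition on the learner's history before a window. Suppose that $Q\sim\nu$ and the window's path of projectors are drawn before the window begins, and that the path stays within $2\rho$ of $Q$. Let $\mathbb P$ be the joint law of $Q$, the path and the window's data. Let $\mathbb P_0$ be the same law with the rewards replaced by independent standard Gaussians.*

*Let $G$ be the event that, in each block $n$ of the window, $|P_nx|\le\alpha$ for every action $x$ and for one chosen unit vector $x$ in the range of $\widehat P_n$. Then $\mathbb P(G^c)\le e^{-u}$, and every event $\mathcal E$ satisfies*
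$$\mathbb P(\mathcal E)\le e^{u/2}\sqrt{\mathbb P_0(\mathcal E)}+e^{-u}.\tag{7}$$

*Proof.* Under $\mathbb P_0$, the at most $2T$ vectors in the definition of $G$ are independent of $Q$. Since $|P_nx|\le|Qx|+2\rho$, (F1) and a union bound give $\mathbb P_0(G^c)\le e^{-4u}$.

Define $\widetilde{\mathbb P}$ by deleting the signal from the reward in every round with $|P_nx_t|>\alpha$. Its density with respect to $\mathbb P_0$ is a product of block factors $Z_n$. Conditionally on the path and the past, we claim that
$$\mathbb E_0Z_n^2\le e^{4\kappa^2}.\tag{8}$$
In phase retrieval, $Z_n$ is the likelihood ratio of a Gaussian shift of size at most $\kappa$, so $\mathbb E_0Z_n^2\le e^{\kappa^2}$.

In the model of §2, put $h_t=B_n^\top x_t\,\mathbf 1\{|P_nx_t|\le\alpha\}$. With sums over the block, let $z=\sum h_ty_t$ and $S=\sum h_th_t^\top$. Then
$$Z_n=\mathbb E_w\exp\big(w^\top z-\tfrac12w^\top Sw\big),\qquad w\sim\mathcal N(0,\lambda I_r).$$
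Jensen's inequality gives $Z_n\ge e^{-\kappa/2}$. Dropping the quadratic term gives $Z_n\le e^{\lambda|z|^2/2}$. Since $\mathbb E_0Z_n=1$,
$$\mathbb E_0Z_n^2\le1+\kappa^2/4+\mathbb E_0\big(e^{\lambda|z|^2/2}-1\big)^2 .$$

Under $\mathbb P_0$, view the rewards as unit increments of a Brownian motion. Then $z=z(\tau)$ is a stochastic integral whose adapted integrand has norm at most $\alpha$. For integers $i\ge1$, Itô's formula gives
$$\tfrac{d}{dt}\mathbb E_0|z(t)|^{2i}\le i(2i-1)\alpha^2\,\mathbb E_0|z(t)|^{2i-2}.$$
By induction, $\mathbb E_0|z|^{2i}\le(\tau\alpha^2)^i\,\mathbb E\zeta^{2i}$ for $\zeta\sim\mathcal N(0,1)$. The Taylor coefficients of $(e^x-1)^2$ are nonnegative, so
$$\mathbb E_0\big(e^{\lambda|z|^2/2}-1\big)^2\le(1-2\kappa)^{-1/2}-2(1-\kappa)^{-1/2}+1\le\tfrac38\sum_{i\ge2}(2\kappa)^i\le3\kappa^2 .$$
This proves (8).

Iterating (8) bounds the second moment of the whole density by $e^{4W\kappa^2}\le e^u$. Cauchy–Schwarz gives $\widetilde{\mathbb P}(\mathcal E)\le e^{u/2}\sqrt{\mathbb P_0(\mathcal E)}$. The probability laws $\mathbb P$ and $\widetilde{\mathbb P}$ have the same density on $G$. Hence $\mathbb P(G^c)=\widetilde{\mathbb P}(G^c)\le e^{-u}$, and (7) follows. ∎

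**Lemma A.5 (Erasure).** *For each law $\mu$ with density $f$ with respect to $\nu$, there is a coupling $\Gamma[\mu]$ of $Q\sim\mu$ and $Q'\sim\nu$, measurable in $\mu$, under which*
$$\Pr\big(\|Q-Q'\|>2\rho\big)\le e^{-4u}+\mu(f>e^{4u}).$$

*Proof.* Choose an optimal coupling for the continuous cost $\min\{1,(\|Q-Q'\|/\rho-1)_+\}$. This cost lies between the indicators of distance above $2\rho$ and distance above $\rho$. By (F5), it suffices to bound $\mu(F)-\nu(F^\rho)$ for closed $F$.

By (F4), either $\nu(F^\rho)\ge1-e^{-8u}$ or $\nu(F)\le e^{-8u}$. In the first case the difference is at most $e^{-8u}$. In the second, $\mu(F)\le e^{4u}e^{-8u}+\mu(f>e^{4u})$. ∎

**Proof of Theorem 2.1(2).** We first define an ideal motion that is allowed to jump.

*Construction.* Draw $Q_0=Q_1\sim\nu$. Window $i$ travels from waypoint $Q_{i-1}$ to waypoint $Q_i$.

- If $\|Q_{i-1}-Q_i\|\le2\rho$, reduce all principal angles linearly in $W$ steps, so that the last block of the window uses $Q_i$.
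- Otherwise, *jump*: use $Q_i$ in the whole window.

In both cases the path stays within $2\rho$ of $Q_i$. After the window, let $\mu_i$ be the conditional law of $Q_i$ given all actions and rewards so far. Draw $Q_{i+1}$ from $\Gamma[\mu_i]$, conditionally on the first coordinate being $Q_i$.

Given the learner's history, the pair $(Q_i,Q_{i+1})$ then has law $\Gamma[\mu_i]$. So **$Q_{i+1}$ is exactly uniform given that history**, and Lemma A.4 applies to every window.

To compute $\mu_i$, multiply the conditional law of $(Q_{i-1},Q_i)$ before the window by the positive Gaussian likelihood of the window's rewards at the played actions. Then normalize and take the second marginal. This formula does not involve the learner's strategy. It also shows that $\mu_i$ has a density $f_i$ with respect to $\nu$.

*Jumps are rare.* The function $f_i$ is determined by the data, which under $\mathbb P_0$ are independent of $Q_i\sim\nu$. Markov's inequality gives $\mathbb P_0(f_i(Q_i)>e^{4u})\le e^{-4u}$. By (7),
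$$\mathbb E\,\mu_i(f_i>e^{4u})=\mathbb P\big(f_i(Q_i)>e^{4u}\big)\le2e^{-u}.$$
By Lemma A.5, the next window jumps with probability at most $3e^{-u}$. So, except with probability $4Ne^{-u}\le1/(dT)$, no window jumps and $G$ holds in every window.

*Speed.* The actual motion follows the ideal one until a jump is called for, and stands still from then on. Without a jump, the largest principal angle between successive waypoints is at most $\pi\rho$. The speed is therefore always at most
$$\pi\rho/W\le CL^{3/2}s^2d^{-5/2}.\tag{9}$$
On the event above the two motions coincide. Every action then has $|P_nx_t|^2\le\alpha^2\le CL/d$. The chosen unit vector in the range of $\widehat P_n$ shows that $\|\widehat P_n-P_n\|\ge1-\alpha\ge0.9$. ∎

**Proof of Theorem 2.1(3).** This is Assouad's argument. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis and $d'=d-r\ge d/2$. Draw independent uniform signs $\omega_i$ and put $b=d'^{-1/2}\sum_{i\le d'}\omega_i\mathbf e_{r+i}$.

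Start from the span of $\mathbf e_1,\dots,\mathbf e_r$. In the last $\lceil\pi/(4v)\rceil$ transitions, rotate $\mathbf e_r$ at a constant rate to $(\mathbf e_r+b)/\sqrt2$. At most $1/v$ blocks before block $N$ depend on $b$.

Reveal all $w_n$ to the learner. Let $\mathbb P_\omega$ be the law of its data before block $N$, and let $\omega^i$ be $\omega$ with sign $i$ flipped. The chain rule, with a sum over the rounds that depend on $b$, gives
$$\sum_i\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})\le\frac2{d'}\,\mathbb E_\omega\sum_tw_{n,r}^2|x_t|^2\le\frac{2s}{d'v}.$$
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^i})$ over $i$ and $\omega$ is at most $2\sqrt{v_{\rm keep}/v}\le1/16$. Hence
$$\mathbb E\big|\mathbb E[b\mid\text{data}]\big|^2\le\frac1{d'}\sum_i\mathbb E\big|\mathbb E[\omega_i\mid\text{data}]\big|\le\frac1{16}.$$

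The unit vector $\hat b=2\widehat P_N\mathbf e_r-\mathbf e_r$ therefore has $\mathbb E\,\hat b^\top b\le1/4$. Since $b=2P_N\mathbf e_r-\mathbf e_r$, an error of at most $1/4$ forces $|\hat b-b|\le1/2$, and so $\hat b^\top b\ge7/8$. If this happens with probability $p$, then $\frac78p-(1-p)\le\frac14$. Thus $p\le2/3$. ∎

### A.5 Proof of Theorem 4.1

*Upper bound.* Take $q=\varphi^2$ and
$$\varphi=\max\big\{(\Lambda v/v_{\rm keep})^{1/5},\ (d^2/(sN))^{1/4}\big\}.$$
If $\varphi>1/4$ or $s<16r$, then (3) holds for any tuning, because the regret is at most $2\,\mathrm{OPT}$. Otherwise Appendix A.3 shows that every exploitation block has error at most $\varphi$, except on an event of probability $1/(dT)$.

A probe block has expected reward zero. The fraction of probe blocks is at most
$$\frac{N_0}N+q+\widetilde O\Big(\frac{d^2}{s\varphi^2N}\Big)=\widetilde O(\varphi^2).$$

Consider an exploitation block with error at most $\varphi$, and put $m'=\lceil\sqrt{\tau/(r\lambda)}\rceil$. Its first $rm'$ rounds have expected reward zero. They form at most a $2\sqrt{r/s}$ fraction of the block, since $\tau\ge s$.

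The vector $U^\top\theta_n$ is Gaussian with covariance $\Sigma\succeq\lambda(1-\varphi^2)I$, and $z$ adds independent noise of covariance $I/m'$. So $\mathbb E[U^\top\theta_n\mid z]=Kz$, where
$$K=\Sigma(\Sigma+I/m')^{-1}\succeq\big(1-2\sqrt{r/s}\big)I .$$
Also $\mathbb E|z|\ge\mathbb E|U^\top\theta_n|\ge(1-\varphi^2)\mathbb E|w_1|$. Each remaining round therefore earns
$$\mathbb E\,\frac{z^\top Kz}{|z|}\ge\big(1-2\sqrt{r/s}\big)(1-\varphi^2)\,\mathbb E|w_1| .$$
The block loses at most a fraction $\varphi^2+4\sqrt{r/s}$ of its optimal reward. Blocks with larger error add at most $2/(dT)$ to the ratio. Summing gives (3).

*Lower bound.* On the event of Theorem 2.1(2), $x_t^\top\theta_n\le\alpha|w_n|$. By Cauchy–Schwarz, the complement contributes at most $C\,\mathbb E|w_1|/\sqrt{dT}$ per round. The expected reward is thus at most $C\sqrt{L/d}\cdot\mathrm{OPT}$. ∎

### A.6 Proof of Theorem 4.2

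**Lower bounds.** Take $\Theta_t=sP_t$ with $r=1$ and $s\le1$. If all actions satisfy $|P_tx_t|\le\alpha$ with probability $1-1/(dT)$, the regret is at least $sT/2$. We arrange this in three ways.

- *Reactive drift.* Use the motion constructed for Theorem 2.1(2). By (9), its variation is at most $CL^{3/2}Ts^3d^{-5/2}$. So we may take $s=\min\{1,(Vd^{5/2}/T)^{1/3}/\Lambda\}$.
- *Oblivious drift.* Use an independent uniform projector in each window, and apply Lemma A.4. The variation is at most $sT/W\le CLTs^3/d^2$. So we may take $s=\min\{1,(Vd^2/T)^{1/3}/\Lambda\}$.
- *No drift.* Take $s=\min\{1,d/(\Lambda\sqrt T)\}$. Then $W\ge T$, so Lemma A.4 applies to a single uniform projector.

The last two constructions are available in both classes of environments. Taking the best available construction gives the stated lower bounds.

**Upper bounds.** Put $D=1$ in the oblivious case and $D=\sqrt d$ in the reactive case. We may assume $V\le T$. Restart in epochs of length
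$$H=\min\big\{T,\ \lceil(dT/(DV))^{2/3}\rceil\big\},$$
with $H=T$ if $V=0$. For any guess $s\le1$ of the amplitude, (1) holds with $\psi=y_t$ and $M_t=\Theta_t/s$. Within an epoch, run the following steps until time runs out.

1. Try $s=1,\ 1-\eta/2,\ (1-\eta/2)^2,\dots$ in turn. For each guess, run Catch to obtain a unit vector $a$. Play $a$ for $\lceil CL/s^2\rceil$ rounds, and accept if the mean reward is at least $s/2$.
2. At the first acceptance, compute $Y=\mathrm{Probe}(a,1,\delta)$ with $\delta^2=d/(s\sqrt H)$.
3. Play $Y/|Y|$ for the rest of the epoch.

We work on the likely events of Lemmas A.1 and A.2, and on the likely events that the noise in each test averages to at most $s/4$ in absolute value. Their failure contributes at most one to the regret.

Let $\sigma P$ be the first matrix of the epoch, with $P$ a rank-one projector. Let $V_e$ be the variation inside the epoch. We show that the epoch's regret is
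$$\widetilde O\big(d\sqrt H+HDV_e\big).\tag{10}$$
Each round costs at most $\sigma+V_e$. So (10) is immediate unless $\sigma>\Lambda(DV_e+d/\sqrt H)$, which we now assume.

*The search stops.* Let $s^*$ be the smallest guess that is at least $\sigma$. For this guess,
$$\|M_t-P\|\le\eta/2+V_e/\sigma\le\eta,\qquad\|M_t-M_{t'}\|\le V_e/\sigma\le1/(\Lambda D).$$
In the reactive case the second bound is at most $\eta\alpha_0$. So Lemma A.2 applies in both cases. If the search reaches $s^*$, its vector has mean reward at least $\frac{255}{256}\sigma-V_e\ge\frac34s^*$, and it is accepted.

The search thus uses only guesses $s\ge\sigma$. By (4), it lasts $\widetilde O(d^2/\sigma^2)$ rounds. Its regret is $\widetilde O(d^2/\sigma)=\widetilde O(d\sqrt H)$.

*An accepted vector is useful.* Acceptance implies $\sigma|Pa|^2\ge s/4-V_e\ge s/5$. Since $s\ge\sigma$, we obtain $s\le5\sigma$ and $|Pa|^2\ge1/5$. Step 2 lasts $\widetilde O(d\sqrt H/s)$ rounds and costs $\widetilde O(d\sqrt H)$. By Lemma A.1,
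$$\big|Y-(\sigma/s)Pa\big|\le V_e/s+\delta,\qquad\big|(\sigma/s)Pa\big|\ge1/12 .$$
The sine of the angle between $Y$ and the range of $P$ is therefore at most $12(V_e/s+\delta)$. Each round of step 3 costs at most
$$144\,\sigma(V_e/s+\delta)^2+2V_e\le C\big(V_e+d/\sqrt H\big).$$

This proves (10). The argument is pathwise on the likely events, so $V_e$ may depend on the learner's play. Since $\sum_eV_e\le V$, the total regret is
$$\widetilde O\big(dT/\sqrt H+HDV\big)=\widetilde O\big(d\sqrt T+(d^2DV)^{1/3}T^{2/3}\big).$$
It is also at most $T$. Substituting $D=1$ and $D=\sqrt d$ gives the exponents $2/3$ and $5/6$. ∎
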